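\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\E}{E}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}

\title{A short proof that weighted least squares\\ identifies linear causal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Loh and B\"uhlmann: if the error variances of a
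linear structural equation model are known up to scale, then the true coefficient matrix
has a smaller weighted squared $\ell_2$-loss than every other acyclic matrix. The proof
has two parts: (1) the covariance matrix of the weighted residuals always has determinant
one; and (2) at the first equation that a candidate gets wrong, in the candidate's own
order, the residual is the true error plus a nonzero uncorrelated term. The first part is
standard. The second replaces the whole analysis of the equality case, which previously
rested on a uniqueness lemma for triangular factorizations or on recursive recovery of the
causal order. The argument also bounds the gap to the next best graph from below, with no
dependence on the number of nodes.
\end{abstract}

\section{Introduction}

Linear structural equation models (SEMs) are a basic tool for describing causal relations
in genetics, epidemiology, and economics. A common way to learn the underlying directed
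acyclic graph (DAG) is to minimize a sum of squared prediction errors over acyclic
candidates. The justification for this method is the main theorem of
\citet[Theorem~7]{LB14}: when each squared error is divided by the corresponding noise
variance, the population loss has exactly one minimizer, namely the true model. Neither
Gaussianity nor faithfulness is assumed. A determinant computation quickly shows that the
true model is \emph{a} minimizer. The work lies in uniqueness, since a candidate and the
true model need not be triangular in the same order.

\subsection{Existing proofs}

\citet[Section~4.5 and Appendix~B]{LB14} reduce the theorem to a trace inequality, which
they derive from a spectral decomposition, Hadamard's inequality, and the AM--GM
inequality. Tracing the equality cases leads to $A_1A_1^T=A_2A_2^T$, where $A_1$ and $A_2$
are unit triangular in possibly different orders. A nested induction over the entries then
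gives $A_1=A_2$.

A second route works with orderings; see the minimum-trace DAGs of \citet{AAZ15}, and
\citet[Section~2.2]{CK25}. The shortest written proof that we know, due to
\citet[Appendix~A]{CNB25}, is of this kind. It enlarges each parent set to all
predecessors in the candidate's order, identifies the resulting residual variances with
the squared diagonal entries of a Cholesky factor, and applies the AM--GM inequality to
those. In the case of equality, one must show that the candidate's order is a causal order,
and then that its parent sets contain the true ones. The first of these steps is stated
there without a separate argument. It amounts to identifiability under equal error
variances, proved in the Gaussian case by \citet{PB14}. Short inductive proofs of
identifiability are due to \citet{CDW19}, who repeatedly find a source and condition on it,
and to \citet{GH18}, who repeatedly find a sink and marginalize it out. Finally,
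\citet{CK25} use majorization and Karamata's inequality to extend the minimum-trace result
to variances that increase along the causal order.

\subsection{Our contributions}

We prove the theorem in full by examining a single residual. Go through the equations of
a candidate in its own topological order, and stop at the first one whose coefficients
differ from the true ones. All earlier residuals are true errors, and it follows at once
that the present residual has more variance than the true error. This makes the usual
AM--GM bound strict.

The determinant and AM--GM step is not ours; it goes back to \citet{LB14}. The principle
that an omitted parent causes excess variance underlies the work of \citet{PB14} and
\citet{CDW19}, and Lemma~1 of the latter paper is the closest antecedent of our argument.
Our contribution is to apply this principle to the candidate's own residual, with
arbitrary coefficients, at the first column where the two matrices differ. A wrong order,
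a wrong parent set, and a wrong coefficient then become one case. As a result, the proof
needs no Cholesky factorization, Hadamard inequality, best linear predictors,
conditioning, or recursion on submodels.

Section~\ref{SecBackground} fixes notation. Section~\ref{SecScore} states the theorem and
ends with its complete proof. Section~\ref{SecConseq} records two consequences of the
argument, which are proved in the Appendix and are not needed for the theorem.

\section{Background}
\label{SecBackground}

We first set up the model and recall two facts about triangular matrices.

\subsection{Directed acyclic graphs}

Let $\D$ be the set of DAGs on $\{1,\dots,p\}$. For $G\in\D$, we write $\Pa_G(j)$ for the
parents of $j$, and $\U_G$ for the set of real $p\times p$ matrices $B$ such that
$B_{kj}=0$ unless $k\in\Pa_G(j)$. The \emph{candidates} are the elements of
$\U:=\bigcup_{G\in\D}\U_G$. The graph of $B$ has an edge $(k,j)$ whenever $B_{kj}\neq0$.
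Each $B\in\U$ has a \emph{topological order}: a listing of the nodes in which $k$ precedes
$j$ whenever $B_{kj}\ne0$.

\subsection{Linear structural equation models}

Throughout, the random vector $X\in\mathbb{R}^p$ satisfies
\begin{equation}
\label{EqnSEM}
X=B_0^TX+\epsilon,\qquad \E[\epsilon]=0,\qquad
\cov[\epsilon]=\Omega_0=\diag(\sigma_1^2,\dots,\sigma_p^2),
\end{equation}
with $B_0\in\U$ and all $\sigma_j>0$. Let $G_0$ be the graph of $B_0$, and let
$\Sigma:=\cov[X]$. \citet{LB14} take $B_0$ strictly upper triangular and $\epsilon_j$
independent of $(X_1,\dots,X_{j-1})$. Since $\epsilon_1,\dots,\epsilon_{j-1}$ are then
functions of $(X_1,\dots,X_{j-1})$, their errors are uncorrelated, so \eqref{EqnSEM}
includes their model.

The \emph{residual vector} of a candidate $B$ is $r:=(I-B)^TX$. Writing $b_j$ and $b_j^0$
for the $j$th columns of $B$ and $B_0$, we have $r_j=X_j-b_j^TX$, and $r_j=\epsilon_j$
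whenever $b_j=b_j^0$. In a topological order of $B$, the matrix $(I-B)^T$ is lower
triangular with unit diagonal, and hence so is its inverse. Since $X=(I-B)^{-T}r$, we
obtain
\begin{equation}
\label{EqnTri}
\det(I-B)=1,\qquad\text{and}\qquad X_j-r_j\in\spn\{r_k: k\text{ precedes }j\}.
\end{equation}

\section{Score functions for DAGs}
\label{SecScore}

We now state the theorem, illustrate it on two nodes, and prove it.

\subsection{Weighted squared $\ell_2$-loss}

For a diagonal matrix $\Omega$ with positive diagonal entries, let
\[
\score_\Omega(B):=\E\big[\|\Omega^{-1/2}(I-B)^TX\|_2^2\big]
=\sum_{j=1}^p\frac{\var[r_j]}{\Omega_{jj}}.
\]

\begin{theorem}[Loh and B\"uhlmann]
\label{ThmMain}
Suppose $X$ satisfies \eqref{EqnSEM}, and let $\alpha>0$. Then
\[
\score_{\alpha\Omega_0}(B)>\score_{\alpha\Omega_0}(B_0)=\frac{p}{\alpha},
\qquad\text{for all }B\in\U\setminus\{B_0\}.
\]
\end{theorem}

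In particular, the minimum value is $p$ when the weight matrix is the true error
covariance, which is the normalization of \citet{LB14}. The proof appears in
Section~\ref{SecProof}. Their two-variable model shows that the scores cannot be compared
term by term, and it suggests which term to examine.

\begin{example}
\label{ExaTwo}
Let $X_1=\epsilon_1$ and $X_2=bX_1+\epsilon_2$, with $b\neq0$ and $\Omega_0=I$. The best
candidate with the edge reversed has residuals $r_2=X_2$ and
$r_1=X_1-\frac{b}{1+b^2}X_2$, so
\[
\var[r_2]=1+b^2,\qquad \var[r_1]=\frac{1}{1+b^2}.
\]
The candidate beats the true model at node~1. It loses at node~2, which comes first in its
own order, because $r_2=\epsilon_2+b\epsilon_1$.
\end{example}

\subsection{Identifiability}

As observed by \citet{LB14}, the theorem has the following consequence.

\begin{corollary}
Among models \eqref{EqnSEM} in which $\Omega_0$ is a multiple of a given positive diagonal
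matrix $\Lambda$, the covariance matrix $\Sigma$ determines $(B_0,\Omega_0)$.
\end{corollary}

\begin{proof}
The function $\score_\Lambda$ depends on the distribution only through $\Sigma$. Its unique
minimizer over $\U$ is $B_0$, and $\Omega_0=(I-B_0)^T\Sigma(I-B_0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmMain}}
\label{SecProof}

Since $\score_{\alpha\Omega_0}=\score_{\Omega_0}/\alpha$, we may take $\alpha=1$. The
score of $B\in\U$ is then the trace of
\[
C:=\cov[\Omega_0^{-1/2}r]=\Omega_0^{-1/2}(I-B)^T\,\Sigma\,(I-B)\,\Omega_0^{-1/2}.
\]
For $B=B_0$ we have $C=I$, with trace $p$. By \eqref{EqnTri}, the determinant of $C$ does
not depend on $B$. Hence $\det C=1$ for every candidate, and the covariance matrices $C$
and $\Sigma$ are positive definite.

Now let $B\neq B_0$, and let $j$ be the first node, in a topological order of $B$, with
$b_j\neq b_j^0$. Then $r_k=\epsilon_k$ for all $k$ preceding $j$. Applying \eqref{EqnTri}
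to $B$ and to $B_0$, each in its own order, we see that $X_j-r_j$ and $X_j-\epsilon_j$
both lie in $\spn\{\epsilon_k:k\neq j\}$. Their difference
$\epsilon_j-r_j=(b_j-b_j^0)^TX$ is therefore uncorrelated with $\epsilon_j$, so
\begin{equation}
\label{EqnFirst}
C_{jj}=\frac{\var[r_j]}{\sigma_j^2}
=1+\frac{(b_j-b_j^0)^T\,\Sigma\,(b_j-b_j^0)}{\sigma_j^2}>1.
\end{equation}
Thus $C\ne I$. The eigenvalues of $C$ are positive, have product $1$, and are not all
equal to $1$. By the AM--GM inequality, their sum $\tr C$ exceeds $p$. \qed

\section{Consequences for the gap}
\label{SecConseq}

The statistical guarantees of \citet{LB14} are expressed through gap parameters, the basic
one being
\[
\xi:=\min_{G\in\D,\;G\not\supseteq G_0}\;\min_{B\in\U_G}\score_{\Omega_0}(B)-p.
\]
They compute $\xi$ for examples with two and three nodes, and leave larger graphs to future
work. In this section, we assume that $G_0$ has at least one edge, so that $\xi$ is
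defined.

\subsection{A dimension-free lower bound}

Let $\Theta:=\Sigma^{-1}=(I-B_0)\Omega_0^{-1}(I-B_0)^T$, and measure the weakest edge of
$G_0$ by
\[
\delta:=\min_{(k,j):\,(B_0)_{kj}\neq0}\frac{(B_0)_{kj}^2}{\sigma_j^2\,\Theta_{kk}}.
\]
Since $\Theta_{kk}=\sigma_k^{-2}+\sum_\ell\sigma_\ell^{-2}(B_0)_{k\ell}^2$, we have
$0<\delta<1$. Keeping track of the excess in \eqref{EqnFirst} gives the following bound,
proved in Appendix~\ref{AppGap}.

\begin{proposition}
\label{PropGap}
We have $\xi\ge\delta-\log(1+\delta)\ge\delta^2/4$.
\end{proposition}

\begin{remark}
If the errors have equal variances, every node has at most $d$ children, and the edge
weights have absolute values in $[b_{\min},b_{\max}]$, then
$\delta\ge b_{\min}^2/(1+d\,b_{\max}^2)$, whatever the value of $p$. The exponent of
$\delta$ is sharp: in Example~\ref{ExaTwo}, we have $\xi=b^4/(1+b^2)$ and
$\delta=b^2/(1+b^2)$, so $\xi/\delta^2\to1$ as $b\to0$. For a related bound on individual
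conditional variances, see \citet[Lemma~5]{CDW19}.
\end{remark}

\subsection{Misspecified weights}

For completeness, we also recover the version of the theorem for approximately known
variances \citep[Theorem~9]{LB14}. Let $\Omega_1$ be a positive diagonal matrix, and let
$a_{\min}$ and $a_{\max}$ be the smallest and largest of the ratios
$a_j:=\sigma_j^2/(\Omega_1)_{jj}$.

\begin{proposition}[Loh and B\"uhlmann]
\label{PropRatio}
If $a_{\max}/a_{\min}\le1+\xi/p$, then $B_0$ minimizes $\score_{\Omega_1}$ over $\U$. If
$a_{\max}/a_{\min}<1+\xi/p$, there is no other minimizer.
\end{proposition}

The proof, in Appendix~\ref{AppRatio}, follows their comparison of the two scores. By
Proposition~\ref{PropGap}, the explicit condition $a_{\max}/a_{\min}<1+\delta^2/(4p)$
suffices.

\section{Discussion}

We have shown that uniqueness of the least-squares minimizer can be read off from one
residual. The first wrong equation of a candidate always has too much variance, and the
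fixed determinant prevents the remaining equations from making up the loss. Only second
moments enter the argument.

Because it uses one node, Proposition~\ref{PropGap} does not improve when a candidate has
many wrong parent sets. The high-dimensional analysis of \citet[Section~5.2]{LB14} uses a
gap divided by the number of differing parent sets, and we do not obtain a dimension-free
bound for that quantity.

\appendix

\section{Proofs for Section~\ref{SecConseq}}

We keep the notation of Section~\ref{SecProof}.

\subsection{Proof of Proposition~\ref{PropGap}}
\label{AppGap}

Fix $G\not\supseteq G_0$, and let $B$ minimize $\score_{\Omega_0}$ over $\U_G$; a minimizer
exists because $\Sigma$ is positive definite. Then $B\ne B_0$, so \eqref{EqnFirst} holds at
some node $j$. If $\Pa_{G_0}(j)\subseteq\Pa_G(j)$, we could replace $b_j$ by $b_j^0$
without leaving $\U_G$. This would lower the $j$th term of the score to $1$ and leave the
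other terms unchanged, contradicting minimality. Hence there is a node $k$ with
$(B_0)_{kj}\neq0=B_{kj}$. With $u:=b_j-b_j^0$, the Cauchy--Schwarz inequality gives
\[
(B_0)_{kj}^2=u_k^2\le\Theta_{kk}\cdot u^T\Sigma u,
\]
so $C_{jj}\ge1+\delta$ by \eqref{EqnFirst}.

Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $C$, so that
$\lambda_1\ge C_{jj}$ and $\sum_i\log\lambda_i=0$. The function $h(t):=t-1-\log t$ is
nonnegative on $(0,\infty)$ and increasing on $[1,\infty)$. Therefore,
\[
\tr C-p=\sum_{i=1}^p h(\lambda_i)\ge h(1+\delta)=\delta-\log(1+\delta)
=\int_0^\delta\frac{t\,dt}{1+t}\ge\frac{\delta^2}{4},
\]
where the last step uses $\delta<1$. \qed

\subsection{Proof of Proposition~\ref{PropRatio}}
\label{AppRatio}

Let $B\in\U\setminus\{B_0\}$ have graph $G$, and note that
$\score_{\Omega_1}(B)=\sum_ja_jC_{jj}$. If $G\not\supseteq G_0$, then
\[
\score_{\Omega_1}(B)\ge a_{\min}(p+\xi)\ge a_{\max}\,p\ge\score_{\Omega_1}(B_0),
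\]
and the middle inequality is strict when the hypothesis is strict. If $G\supseteq G_0$, a
topological order of $B$ is also one of $B_0$. For every $j$, the variable
$(b_j-b_j^0)^TX$ is then a combination of the $X_k$ preceding $j$, and hence, by
\eqref{EqnTri} for $B_0$, of the $\epsilon_k$ preceding $j$. So the identity in
\eqref{EqnFirst} holds at every node. Thus $C_{jj}\ge1$ for all $j$, strictly for at least
one, and $\score_{\Omega_1}(B)>\sum_ja_j=\score_{\Omega_1}(B_0)$. \qed

\begin{thebibliography}{9}

\bibitem[Aragam et~al.(2015)]{AAZ15}
B.~Aragam, A.~A. Amini, and Q.~Zhou.
Learning directed acyclic graphs with penalized neighbourhood regression.
arXiv:1511.08963, 2015.

\bibitem[Chang and Kim(2025)]{CK25}
H.~Chang and J.~Kim.
Identifiability of the minimum-trace directed acyclic graph and hill climbing algorithms
without strict local optima under weakly increasing error variances.
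arXiv:2508.05706, 2025.

\bibitem[Chaudhuri et~al.(2025)]{CNB25}
A.~Chaudhuri, Y.~Ni, and A.~Bhattacharya.
Consistent Bayesian causal discovery for structural equation models with equal error
variances. arXiv:2509.15197, 2025.

\bibitem[Chen et~al.(2019)]{CDW19}
W.~Chen, M.~Drton, and Y.~S. Wang.
On causal discovery with an equal-variance assumption.
\emph{Biometrika}, 106(4):973--980, 2019. Lemma numbers refer to arXiv:1807.03419.

\bibitem[Ghoshal and Honorio(2018)]{GH18}
A.~Ghoshal and J.~Honorio.
Learning linear structural equation models in polynomial time and sample complexity.
In \emph{Proceedings of AISTATS}, PMLR 84:1466--1475, 2018.

\bibitem[Loh and B\"uhlmann(2014)]{LB14}
P.-L. Loh and P.~B\"uhlmann.
High-dimensional learning of linear causal networks via inverse covariance estimation.
\emph{Journal of Machine Learning Research}, 15:3065--3105, 2014.
Section and theorem numbers refer to arXiv:1311.3492.

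\bibitem[Peters and B\"uhlmann(2014)]{PB14}
J.~Peters and P.~B\"uhlmann.
Identifiability of Gaussian structural equation models with equal error variances.
\emph{Biometrika}, 101(1):219--228, 2014.

\end{thebibliography}

\end{document}
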